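# On the Length of Threshold Decision Lists via Solution Constructions

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how many half-space cuts are needed to classify the Boolean cube when each cut removes points of one category and lets all other points pass. For a fixed number $q\ge2$ of categories, we first construct a solution with $(1+o(1))2^n\log q/(n\log n)$ cuts for every labelling of $\{0,1\}^n$. We then prove that almost every labelling needs this many. This gives the worst-case and the typical length of threshold decision lists, including the leading constant. As a consequence, sequential learning with the best possible cuts uses $\Theta(n/\log n)$ times more hidden units than necessary on almost every Boolean function.

## 1 Introduction

Marchand, Golea and Ruján (1990) proposed to grow a neural network one hidden unit at a time. Each new unit cuts off, by a half-space, some remaining examples of a single category, and these examples are then set aside. The procedure is called *sequential learning*, and the classifier it produces is a *threshold decision list*, also known as a linear or neural decision list (Turán and Vatan, 1997; Anthony, 2004).

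The basic size question for this model is how many cuts a Boolean function of $n$ variables can require. Standard arguments place the answer between $\Omega(2^n/n^2)$ and $O(2^n/n)$. To our knowledge its order has remained open, both for the hardest function and for a typical one. We show that neither bound is tight, and that in both cases the answer is
$$(1+o(1))\frac{2^n}{n\log_2 n}.$$

### 1.1 Related Work

Huang (2022) interpreted a ResNet block as a gate that excludes the data on one side of a hyperplane, while the shortcut transmits the other data up to an affine map. Concatenated blocks isolate a convex polytope, with one block per facet. This pass-or-exclude principle is our starting point. We apply it to the faces of the convex hull of the *surviving* data, and choose the early exclusions so as to create useful faces for the later ones.

Jeroslow (1975) showed that $2^{n-1}$ cuts are sufficient, and sometimes necessary, if only one category may be cut off. Turán and Vatan (1997) and Chattopadhyay et al. (2020) proved exponential lower bounds on list length for explicit functions. Those bounds are far below the counting bound $\Omega(2^n/n^2)$, which holds even for general threshold networks with one hidden layer (see Kane and Williams, 2016).

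The bound $O(2^n/n)$ comes from covering the cube by Hamming spheres, as in the work of Aaronson et al. (2021) on exact hyperplane covers. A recent preprint (arXiv:2612.40891) reduces the size of such covers to $O(2^n/n^2)$. Its hyperplanes may have data on both sides, and section 4 shows that lists cannot achieve that order.

Several of our tools are borrowed. Grouping inputs by short patterns of labels is due to Lupanov (1958). Chains become faces for the same reason as in the extension of Lovász (1983). Sparse sets are removed by a cascade of the filters of Bloom (1970), as in Chazelle et al. (2004). Our chain covers are related in spirit to the random Sperner theorem of Balogh et al. (2014). The lower bound combines the sampling method of Clarkson and Shor (1989) with Bárány's volume argument for 0/1-polytopes (see Ziegler, 2000).

### 1.2 Arrangement of this Paper

Section 2 describes the model in terms of faces. Section 3 constructs a solution for an arbitrary labelling. Section 4 proves that it is asymptotically optimal. Section 5 gives the consequences, and section 6 summarizes.

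Logarithms have base 2, and $[a]=\{0,\dots,a-1\}$. The number $q\ge2$ is fixed, and $n$ is sufficiently large.

## 2 Model Description

**Definition 1.** Let $f:\{0,1\}^n\to\{1,\dots,q\}$. A *threshold decision list* for $f$ is a sequence $(H_1,c_1),\dots,(H_\ell,c_\ell)$ of half-spaces and categories such that the half-spaces cover the cube, and $f(\xi)=c_i$ whenever $H_i$ is the first one containing $\xi$. The least possible length $\ell$ is denoted by $D(f)$.

**Remark.** Each entry acts as a block of lemma 1 of Huang (2022), with the category of a point read from the first block that excludes it. Note that $D(f)$ is invariant under permuting and complementing the coordinates.

**Definition 2.** Let $X$ be a finite subset of a Euclidean space. A function on $X$ is *affine* if it is the restriction of an affine function. A *face* of $X$ is the zero set in $X$ of an affine function that is nonnegative on $X$. A *peeling* of $X$ is an ordered partition into *pieces* $X_1,\dots,X_m$ such that each $X_i$ is a face of $X_i\cup\dots\cup X_m$.

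**Definition 3.** For $X\subseteq\{0,1\}^n$, let $\operatorname{cost}(X)$ be the least number of pieces in a peeling of $X$ with $f$ constant on every piece. A sequence $F_1,\dots,F_m$ of faces of $X$ is *admissible* if $f$ is constant on each $F_i\setminus(F_1\cup\dots\cup F_{i-1})$.

**Lemma 1.**

(a) *Intersections of faces, and faces of faces, are faces. If $F$ is a face of $X$ and $X'\subseteq X$, then $F\cap X'$ is a face of $X'$.*

(b) *The level sets of an affine function, in increasing order, form a peeling. So do the single points of any subset of a cube. A peeling remains a peeling when all pieces are multiplied by a fixed set, or when a piece is replaced by a peeling of that piece.*

(c) *We have $D(f)\le\operatorname{cost}(\{0,1\}^n)$, and $\operatorname{cost}(X)\le\sum_i\operatorname{cost}(X_i)$ for every peeling of $X$. Also, $\operatorname{cost}(X)$ is at most the length of any admissible sequence covering $X$.*

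*Proof.* For an intersection, add the defining functions. If $\varphi$ defines $F$ in $X$ and $\varphi'$ defines $F'$ in $F$, then $\varphi'+C\varphi$ defines $F'$ in $X$ for large $C$. The rest of (a) follows by restriction.

Part (b) follows from (a) and the fact that the Hamming distance to a fixed point is affine on a cube. For (c), a piece defined by $\varphi$ is cut off from the remaining points by $\{\varphi\le0\}$. The other two claims follow from (b) and (a), respectively. ∎

Thus an intermediate peeling is free of charge, since only the final pieces become entries of the list.

Call $d$ a *Hamming number* if $d+1$ is a power of two. A *sphere* is the set of all neighbours of one point of a cube.

**Lemma 2.** *If $d$ is a Hamming number, then $\{0,1\}^d$ has a peeling into spheres and single points, the latter making up a fraction $1/(d+1)$ of the cube. Every function on a sphere is affine. For any labelling, a set of the form $X\times\{0,1\}^d$ has cost at most $(q+1)/d$ times its cardinality.*

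*Proof.* The Hamming code partitions the cube into balls of radius one. Peel all the centres first. Once a centre $z$ is gone, $\operatorname{dist}(\cdot,z)-1$ is nonnegative and vanishes exactly on the sphere around $z$.

On a sphere, the indicator of a point is a coordinate or its complement. So all functions are affine and all subsets are faces. For the last claim, peel $X$ into points and use at most $q+1$ pieces per ball. ∎

**Example.** Taking the largest Hamming number $d\le n$ gives the standard bound $D(f)=O(2^n/n)$.

## 3 Solution Construction

We want each cut to carry about $n\log n$ bits of the labelling. A monotone path of about $n$ steps, in a grid whose dimension is almost $n$, offers that much choice. We therefore peel the cube into grids on which such paths are faces, and route the paths so that a short pattern of labels rarely changes along them.

Fix $0<\varepsilon<1/100$. Let $\langle a\rangle$ be the least Hamming number that is at least $n^a$, and put
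$$k=\lceil(\log n)^2\rceil,\quad S=\langle2\varepsilon\rangle,\quad l=\langle6\varepsilon\rangle,\quad p=\langle1-\varepsilon\rangle,\quad p'=\langle1/2\rangle,\tag{3.1}$$
$$r=\lfloor(1-2\varepsilon)n/l\rfloor,\qquad L=\lfloor(1-3\varepsilon)n\rfloor,\qquad K=\lceil n^{4\varepsilon}\rceil.\tag{3.2}$$
Note that $k=n^{o(1)}$ and $2^{-k}=n^{-\omega(1)}$. All estimates below are uniform in $f$.

Let $G=[2^k]^r$ and $U=[S]$. For $(x,v)\in G\times U$, define the *level* and the *index*
$$\lambda(x)=\sum_jx_j,\qquad \iota(x,v)=S\,(\lambda(x)\bmod L)+v\in[SL].$$

### 3.1 Making Nonlinear Functions Affine

A *copy* of $X$ is a subset of $X\times\{0,1\}^a$ that projects bijectively onto $X$. We identify it with $X$. Functions affine on $X$ stay affine on a copy, and further functions may become affine.

**Lemma 3.** *Let $d\ge3$ be a Hamming number, $X$ a subset of a cube, and $\varphi:X\to[2^{2k}]$ affine. Then $X\times\{0,1\}^{d+2k}$ has a peeling in which all but a fraction $2/d$ of the points lie in copies of $X$ on which every function of $\varphi\bmod d$ is affine. The Hamming diameter of such a copy exceeds that of $X$ by at most $2k+2$.*

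*Proof.* Peel the first $d$ new coordinates by lemma 2. Number the points of a sphere by $y\in[d]$, and read the other $2k$ new coordinates as an integer $z$. The affine function $y+dz$ maps these pairs bijectively onto $[d2^{2k}]$.

Peel further by the level sets $y+dz-\varphi=t$. For $0\le t<(d-1)2^{2k}$ the level set is a copy of $X$, so the fraction outside these copies is at most $1/(d+1)+1/d$. On a copy, $y=(\varphi+t)\bmod d$, and every function of $y$ is affine. Finally, a sphere has diameter two. ∎

We call this an *application with modulus $d$*. Successive applications are made in all current copies, using the same fresh coordinates. The other pieces are *lost*, and are simply multiplied by the fresh coordinates. Two consequences will be used.

- **(A)** If $\beta,\beta'$ are affine with values in $\{0,1\}$, one application to $\beta+\beta'$ makes $\beta\beta'$ affine. Negation is already affine, so a Boolean circuit can be evaluated with one application per gate.
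- **(B)** For $\varphi$ as in lemma 3, both $\varphi^2$ and $\varphi\bmod L$ become affine after $k^{O(1)}$ applications. Indeed, one application makes $\lfloor\varphi/d\rfloor$ affine, so at most $2k$ applications make all bits of all base-$d$ digits of $\varphi$ affine. Then use (A) and schoolbook arithmetic.

We also need two families of hash functions. Call a subset of $G\times U$ *local* if it has at most $k$ points and its projection to $G$ has $\ell_1$-diameter at most $k$.

**Lemma 4.**

(a) *There are $h_1,\dots,h_k:[SL]\to[p]$ such that, for every $E\subseteq[SL]$ with $|E|\le p/2$, the set*
$$\overline E=\{a\in[SL]: h_i(a)\in h_i(E)\text{ for }i=1,\dots,k\}$$
*satisfies $|\overline E\setminus E|\le|E|/2$.*

(b) *There are $k^4$ functions $\psi_i(x,v)=a_i\cdot(x,v)\bmod p'$, with $a_i\in[p']^{r+1}$, such that on every local set at least one of them is injective.*

*Proof.* (a) Choose the functions independently and uniformly. Let $|E|=e\ge1$ and $e'=\lceil e/2\rceil$. Any $e'$ given points outside $E$ all lie in $\overline E$ with probability at most $2^{-ke'}$. Since $SL\le n^2$, the total failure probability is at most $\sum_{e\ge1}(n^62^{-k})^{\lceil e/2\rceil}<1$.

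(b) Choose the $a_i$ independently and uniformly. The difference of two points of a local set has a nonzero coordinate of absolute value at most $S$, so they collide under $\psi_i$ with probability at most $S/p'$. Hence $\psi_i$ fails on the set with probability at most $k^2S/p'\le1/2$.

Failure is invariant under translation. Up to translation there are at most $((2r+1)^kS)^k\le2^{k^3}$ local sets, so a union bound finishes the proof. ∎

Fix these functions, and define one more function of the index by
$$h_0(\iota(x,v))=S\left\lfloor\frac{\lambda(x)\bmod L}{K}\right\rfloor+v.\tag{3.3}$$
Its values lie in $[p]$, because $S\lceil L/K\rceil=O(n^{1-2\varepsilon})$.

**Definition 4.** A *frame* is a subset of a cube, identified with $G\times U$ by a bijection, on which the following are affine:

1. $x_j$, $x_j^2$ and every function of $x_j\bmod l$, for each $j$, as well as $\lambda^2$;
2. every function of $h_i(\iota)$, for each $0\le i\le k$;
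3. every function of $\psi_i$, for each $1\le i\le k^4$.

A copy of a frame is again a frame.

**Proposition 1.** *The cube $\{0,1\}^{n-p-3k}$ has a peeling, independent of $f$, in which all but a fraction $2n^{-2\varepsilon}$ of the points lie in frames of Hamming diameter at most $n^{1-5\varepsilon}$.*

*Proof.* Read $\{0,1\}^k$ as an integer $y\in[2^k]$. By (A), fewer than $k^2$ applications with modulus $S$ make $y^2$ affine. One application with modulus $l$ makes every function of $y\bmod l$ affine. Call the resulting copies *tracks*. This block has $(1+o(1))l$ coordinates. The tracks contain a fraction $1-o(1)$ of its points and have diameter $O(k^3)$.

Take $\lfloor(1-\varepsilon)n/l\rfloor$ such blocks and peel them one after another. The blocks of a uniform point are independent. By Chernoff's bound, all but a fraction $e^{-\Omega(r)}$ of the points lie in product pieces with at least $r$ tracks among their factors. In each such piece, keep $r$ tracks and peel the other factors into points. This gives pieces identified with $G$. Lemma 2 on $S$ further coordinates supplies the factor $U$, with $v$ affine, and loses a fraction at most $n^{-2\varepsilon}$.

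By (B) and lemma 3, $k^{O(1)}$ applications with modulus $p'$ make $\lambda^2$, $\iota$ and the functions of item 3 affine.

For item 2, write $\iota=\iota_1+p\iota_2$ with $\iota_1\in[p]$. Here $\iota_2=O(n^{3\varepsilon})$ is less than $p'$. An application with modulus $p$ to $\iota$, followed by one with modulus $p'$ to $\iota_2$, makes all functions of $\iota_1$ and all functions of $\iota_2$ affine. Extending $h_i$ by zero, we have
$$h_i(\iota)=\sum_{a<\lceil SL/p\rceil}\ \sum_{b<k}2^b\,\operatorname{bit}_b\big(h_i(\iota_1+pa)\big)\,\mathbf 1[\iota_2=a].$$
By (A), all the $h_i(\iota)$ become affine after $n^{3\varepsilon+o(1)}$ applications with modulus $p'$. Then $k+1$ applications with modulus $p$ give item 2.

The last two paragraphs use $o(n)$ coordinates and lose a fraction $n^{3\varepsilon-1/2+o(1)}=o(n^{-2\varepsilon})$. In total, $(1-\varepsilon+o(1))n$ coordinates have been used. Peel the unused ones into points. The frames have diameter $O(rk^3)+n^{3\varepsilon+o(1)}\le n^{1-5\varepsilon}$. ∎

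### 3.2 Faces of a Frame

**Definition 5.** A *lane* is a sequence $x^0,\dots,x^{L-1}$ in $G$ such that $L$ divides $\lambda(x^0)$, each step $x^t-x^{t-1}$ is a standard unit vector $e_j$, and each direction $j$ is used fewer than $l$ times. A *stage* of the lane is the set of its points $x^t$ with a given value of $\lfloor t/K\rfloor$.

**Lemma 5.** *If $\Lambda$ is a lane, then $\Lambda\times U$ is a face of every frame.*

*Proof.* Let $I_j=x^0_j+[l]$, with midpoint $m_j$, and let $\rho_j(x_j)$ be the element of $I_j$ congruent to $x_j$ modulo $l$. The function
$$(x_j-m_j)^2-(\rho_j(x_j)-m_j)^2$$
is affine and nonnegative, and it vanishes exactly when $x_j\in I_j$. So the conditions $x_j\in I_j$ define a face. On this face every function of a single $x_j$ is affine. Hence the box $x^0\le x\le x^{L-1}$ also defines a face.

Let step $t$ of the lane have direction $j_t$. For $x$ in the box, put
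$$T(x)=\{1\le t<L: x_{j_t}\ge x^t_{j_t}\}.$$
This set determines $x$, and its size is $\nu=\lambda(x)-\lambda(x^0)$. The function
$$\sum_{t\in T(x)}t-\frac{\nu(\nu+1)}2$$
is affine on the box and nonnegative. It vanishes exactly when $T(x)=\{1,\dots,\nu\}$, that is, when $x=x^\nu$. Lemma 1(a) completes the proof. ∎

The next lemma shows that any sufficiently sparse set can be removed cheaply.

**Lemma 6.** *For any labelling of a frame $X$ and any $E\subseteq X$, there is an admissible sequence of at most*
$$3k|E|/p+n^{-1-\varepsilon}|X|$$
*faces whose union contains $E$.*

*Proof.* First suppose that $E\subseteq\Lambda\times U$ for a lane $\Lambda$, and that $|E|\le p/2$. The index identifies $\Lambda\times U$ with $[SL]$. By item 2 of definition 4 and lemma 5, every set of the form $\overline{E'}$ in lemma 4(a) is then a face of $X$.

Put $E_0=E$. Let $E_{t,c}$ be the part of $E_t$ with label $c$, and define
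$$E_{t+1}=\bigcup_c\big(\overline{E_{t,c}}\setminus E_{t,c}\big).$$
Then $|E_{t+1}|\le|E_t|/2$, so $E_t$ is empty for $t\ge\log p$. List the faces $\overline{E_{t,c}}$ in order of decreasing $t$. When such a face is reached, $E_{t+1}$ is already covered, so all its new points have label $c$. The sequence is admissible, covers $E$, and has at most $q(\log p+1)\le k$ members.

For general $E$, partition $\mathbb Z^r$ into paths of $L$ points that start at levels divisible by $L$ and step from level $\lambda$ in direction $1+(\lambda\bmod r)$. Those contained in $G$ are lanes, since $\lceil L/r\rceil<l$. They miss a fraction at most $2rL2^{-k}$ of $G$, and we cover the corresponding points of $X$ one at a time.

Over each lane, split $E$ into as few sets of size at most $p/2$ as possible. This gives at most $3|E|/p+|X|/(SL)$ sets in all. Concatenate their sequences, and use $k/(SL)=n^{-1-2\varepsilon+o(1)}$. ∎

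### 3.3 Reduction to Locally Independent Labels

The last $p+3k$ coordinates have not been used so far. They serve to make an arbitrary labelling behave locally like a random one. Distances between distributions are measured in total variation.

**Proposition 2.** *After composing $f$ with a suitable symmetry of the cube, one can assign to each frame $X$ of proposition 1 a distribution $\theta$ on the categories, a labelling $\tilde f$ of $X\times\{0,1\}^{p+3k}$, and a random peeling of that set, with the following properties.*

1. *Over all frames together, $\tilde f$ differs from $f$ at no more than $qn^{-2\varepsilon}2^n$ points.*
2. *The peeling contains copies $X_t$ of $X$, with $t$ in a fixed range, that cover all but a fraction $2^{-k}$ of the set.*
3. *For each $t$ and each local set, the $\tilde f$-labels of the corresponding points of $X_t$ have joint law within $k2^{-k}$ of independent labels with law $\theta$.*

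*Proof.* Read the last $p+3k$ coordinates as an integer $z$, and let $Z$ be the set of its $p$ low-order coordinates. For an assignment $a$ to all coordinates outside $Z$, let $g(a)$ be the distribution of the label when the coordinates in $Z$ are uniform.

Compose $f$ with a uniformly random permutation and complementation of the coordinates. Let $a,a'$ differ in a set $J$ of coordinates, and let $\hat f_c(T)$ be the Fourier coefficients of the original indicator of category $c$. Averaging over complementations removes the cross terms, so
$$\mathbb E\,(g_c(a)-g_c(a'))^2=4\sum_{T\ne\emptyset}\hat f_c(T)^2\,\Pr\big[\pi T\cap Z=\emptyset,\ |\pi T\cap J|\text{ is odd}\big],$$
where $\pi$ is a uniform permutation. Given that $\pi T$ meets $J\cup Z$, a uniformly chosen point of the intersection is uniform in $J\cup Z$. So the probability above is at most $|J|/(|J|+p)$. Since $\sum_{T\ne\emptyset}\hat f_c(T)^2\le1/4$, the expectation is at most $|J|/p$.

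For $a,a'\in X\times\{0,1\}^{3k}$ we have $|J|\le2n^{1-5\varepsilon}$. The expected distance between $g(a)$ and $g(a')$ is therefore at most $qn^{-2\varepsilon}$. Fix a symmetry for which this bound holds on average over all frames and all such pairs.

In each frame, choose the $a'$ that minimizes the average distance and put $\theta=g(a')$. For each $a$, change as few of its $2^p$ labels as possible so that their distribution becomes exactly $\theta$. This defines $\tilde f$ and proves item 1.

Now choose independent uniform integers $R_i(b)\in[2^{p+k}]$, for $1\le i\le k^4$ and $b\in[p']$. The function $R=\sum_iR_i(\psi_i)$ is affine on $X$, with values in $[2^{p+2k}]$. Peel by the level sets $z-R=t$. For $0\le t<2^{p+3k}-2^{p+2k}$ the level set is a copy $X_t$, which proves item 2.

Given a local set, choose $\psi_i$ injective on it and condition on all tables except $R_i$. At the corresponding points of $X_t$, the values of $z$ are independent, and each is uniform on an interval of $2^{p+k}$ integers. Such an interval contains at least $2^k-1$ aligned blocks of length $2^p$, on each of which $\tilde f$ has distribution $\theta$. So each label has law within $2^{-k}$ of $\theta$, and item 3 follows. ∎

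### 3.4 Routing the Lanes

**Proposition 3.** *Let $\chi$ be a random colouring of $G$ with at most $n^{1-32\varepsilon}$ possible colours, and let $\mu$ be a distribution on the colours. Suppose that on every set of at most $k^{1/3}$ points with $\ell_1$-diameter at most $k$, the colours have joint law within $k2^{-k}$ of independent $\mu$-colours.*

*Then one can choose disjoint lanes, depending on $\chi$, such that the expected number of points of $G$ outside their monochromatic stages is $O(n^{-3\varepsilon})|G|$.*

*Proof.* Put $W=n^{1-25\varepsilon}$, $\eta=n^{-7\varepsilon}$ and $m=\lceil1/\varepsilon\rceil$.

Replace every colour of $\mu$-mass less than $1/W$ by a most likely colour. A point is recoloured with probability at most $2\eta$, and it then affects a stage of at most $K$ points. Since $\eta K=O(n^{-3\varepsilon})$, we may assume that every colour has mass at least $1/W$.

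*Step 1: local averages.* Give the edge from $x$ to $x+e_j$ the weights
$$w(x,j)=\frac{\mathbf 1[\chi(x)=\chi(x+e_j)]}{\mu(\chi(x))}\in[0,W],\qquad w^+(x,j)=w(x,j)+10\eta.$$
With all averages taken over the $r$ directions, define
$$\mathrm{out}(x)=\operatorname*{avg}_i w(x,i),\quad \mathrm{in}(x)=\operatorname*{avg}_i w(x-e_i,i),\quad \mathrm{par}(x,j)=\operatorname*{avg}_i w(x+e_i,j),$$
$$\mathrm{far}(x,j)=\operatorname*{avg}_{i_1,\dots,i_m}\ w^+(y_m,j)\prod_{t=1}^m w^+(y_{t-1},i_t),$$
where $y_0=x$ and $y_t=y_{t-1}+e_{i_t}$.

Call $x$ *interior* if its $\ell_1$-ball of radius $m+3$ lies in $G$. Call an interior point $x$ *regular* if, at all points within distance two of $x$ and for all $j$, the first three quantities are within $\eta$ of 1 and the fourth is within $\sqrt\eta$ of 1. We claim that an interior point is irregular with probability at most $n^{-6}$.

First let the colours be fully independent. Given $\chi(x)$, both $\mathrm{out}(x)$ and $\mathrm{in}(x)$ are averages of $r$ independent variables in $[0,W]$ with mean 1. The same holds unconditionally for $\mathrm{par}(x,j)$, whose edges are disjoint. Since $r/W=\Theta(n^{19\varepsilon})$, Chernoff's bound puts each of them within $n^{-8\varepsilon}$ of 1, except with probability $n^{-\omega(1)}$.

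Write $\mathrm{far}(x,j)=\sum_y\nu(y)w^+(y,j)$, where $y$ ranges over the endpoints $y_m$. The coefficients $\nu(y)$ depend only on colours at levels at most $\lambda(x)+m$, and $\nu(y)\le m!(2W/r)^m$. The estimates for $\mathrm{out}$ give $\sum_y\nu(y)=1+O(\eta)$, except with probability $n^{-\omega(1)}$.

Given the colours at those levels, the summands are independent, lie in $[0,1/n]$, and have total mean $(1+10\eta)\sum_y\nu(y)$. So $\mathrm{far}(x,j)=1+O(\eta)$, again except with probability $n^{-\omega(1)}$.

Return to the actual colouring. Let $T$ be any of the four quantities and $u$ an even constant. Then $(T-1)^u$ is an average of terms of size $n^{O(1)}$, each depending on at most $u(m+2)$ colours within distance $m+1$ of one point. By hypothesis, its expectation differs from that in the independent case by $n^{-\omega(1)}$.

Thus $\mathbb E(T-1)^u$ is $O(n^{-8\varepsilon u})$ for the first three quantities and $O(\eta^u)$ for the fourth. For a large constant $u$, Markov's inequality bounds each failure probability by $n^{-9}$. Regularity involves at most $n^3$ conditions, so the claim follows. Including the boundary, the expected number of irregular points is at most $2n^{-6}|G|$.

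*Step 2: exact balancing.* An error of $\eta$ per step would accumulate along a lane, so we correct the weights. Wherever the terms are defined, put
$$A_b(i,j)=w(b+e_i,j)-w(b+e_j,i),$$
$$a_b(i)=\operatorname*{avg}_jA_b(i,j)=\mathrm{out}(b+e_i)-\mathrm{par}(b,i),$$
$$B_b(i,j)=A_b(i,j)-a_b(i)+a_b(j),\qquad \Phi(x,j)=\operatorname*{avg}_iB_{x-e_i}(i,j).$$
Each matrix $B_b$ is antisymmetric and has zero row sums. Hence
$$\sum_j\Phi(x,j)=0,\qquad \sum_j\Phi(x-e_j,j)=\frac1r\sum_{i,j}B_{x-e_i-e_j}(i,j)=0.\tag{3.4}$$
Expanding the definition gives
$$\Phi(x,j)=w(x,j)-\mathrm{in}(x+e_j)-\operatorname*{avg}_ia_{x-e_i}(i)+\operatorname*{avg}_ia_{x-e_i}(j).$$
On an edge with a regular endpoint, it follows that $|\Phi-(w-1)|\le5\eta$. On such an edge,
$$P(x,j):=\frac1r\Big(1+\frac{\Phi(x,j)}{1+5\eta}\Big)\quad\text{satisfies}\quad 0\le P(x,j)\le\frac{w^+(x,j)}r.\tag{3.5}$$
By equation 3.4, the outgoing values of $P$ at a regular point sum to 1, and so do the incoming values.

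Let $P'$ equal $P$ on edges with two regular endpoints, and zero elsewhere. Between two consecutive levels, $P'$ is a fractional bipartite matching. By the integrality of the bipartite matching polytope, there is a random matching that contains each edge with probability $P'$. Given $\chi$, choose these matchings independently for the different pairs of consecutive levels.

*Step 3: complete paths.* Within each slab of levels $aL,\dots,aL+L-1$, the matchings partition the points into paths. A regular point whose $2r$ neighbours are all regular is almost surely matched in both directions. Every path with fewer than $L$ points therefore contains an irregular point or a neighbour of one. In expectation, these paths contain at most $2L(2r+1)n^{-6}|G|$ points. Discard them.

*Step 4: balanced directions.* Fix $\chi$ and a point at the bottom of a slab. Its path is a Markov chain with transition probabilities $P'$, which may stop. Let $t>m$ and condition on the first $t-m-1$ steps. If the current point is irregular, the path stops. If it is a regular point $x$, equation 3.5 shows that step $t$ exists and has direction $j$ with probability at most
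$$\mathrm{far}(x,j)/r\le(1+\sqrt\eta)/r.$$

Split the times $t>m$ into residue classes modulo $m+1$. In each class, the number of steps in direction $j$ is stochastically dominated by a binomial variable with mean
$$\Big\lceil\frac L{m+1}\Big\rceil\frac{1+\sqrt\eta}r\le\frac{(1-\varepsilon)l}{m+1}.$$
By Chernoff's bound and a union bound, every direction is used at most $m+(1-\varepsilon/2)l<l$ times, except with probability $re^{-\Omega(l)}$. Discard the complete paths that violate this. The remaining paths are disjoint lanes.

Finally, $w=0$ on an edge whose endpoints have different colours. By equation 3.5, the expected number of such edges in the matchings is at most $10\eta|G|$. Each affects at most one stage, so the expected number of points in stages that are not monochromatic is at most $10\eta K|G|=O(n^{-3\varepsilon})|G|$. ∎

### 3.5 The Complete Solution

The categories will be removed in increasing order. While category $c$ is being removed, points of smaller categories are already gone and impose no constraint. Accordingly, a word in $\{0,1\}^s$ is said to *$c$-fit* a pattern in $\{1,\dots,q\}^s$ if it is 1 wherever the pattern equals $c$, and 0 wherever the pattern exceeds $c$.

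Put $H(a,b)=(a+b)\log(a+b)-a\log a-b\log b$. For a distribution $\theta$ on the categories, let
$$H_c=H(\theta_c,\ \theta_{c+1}+\dots+\theta_q)\in[0,1].$$
The sum of these numbers telescopes to the entropy of $\theta$, so
$$\sum_{c<q}H_c\le\log q.\tag{3.6}$$
The following covering argument is standard.

**Lemma 7.** *For every $\delta>0$ there is $\kappa>0$ such that the following holds for all large $s$, uniformly in $\theta$ and $c$. There is a dictionary of at most $2^{s(H_c+\delta)}$ words such that, with probability at least $1-2^{-\kappa s}$, a pattern with independent $\theta$-entries is $c$-fitted by one of them.*

*Proof.* Consider the patterns with $a$ entries equal to $c$ and $b$ entries above $c$. If $a+b=0$, any word fits. Otherwise, a word with independent bits of mean $a/(a+b)$ fits each such pattern with probability $2^{-H(a,b)}$. There are at most $3^s$ different requirements, so some $\lceil2s\,2^{H(a,b)}\rceil$ words fit them all.

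Take the union of these dictionaries over the pairs with $H(a,b)\le s(H_c+\delta/2)$. It has the required size for large $s$. Since $H(a,b)=sH(a/s,b/s)$, uniform continuity and Hoeffding's inequality bound the probability of the remaining patterns. ∎

**Theorem 1.** *Every $f:\{0,1\}^n\to\{1,\dots,q\}$ satisfies*
$$D(f)\le(1+o(1))\frac{2^n\log q}{n\log n}.$$

*Proof.* Fix $\delta\in(0,1)$, take $\kappa$ from lemma 7, and put $\varepsilon=\min(\delta,\kappa)/100$. Apply propositions 1 and 2.

By lemma 2 with $d=p$, the pieces lost in proposition 1, multiplied by $\{0,1\}^{p+3k}$, have total cost $O(n^{-1-\varepsilon}2^n)$. The pieces lost in proposition 2 cost at most $2^{n-k}$. It remains to treat the copies $X_t$.

Fix a frame $X$ and an index $t$. For each $c<q$, put
$$s_c=\left\lfloor\frac{(1-32\varepsilon)\log n}{H_c+\delta}\right\rfloor,$$
so that $\frac13\log n\le s_c\le\delta^{-1}\log n$. Choose $\lfloor S/s_c\rfloor$ disjoint groups $V\subseteq U$ of size $s_c$.

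For each group, colour $x\in G$ by the first dictionary word that $c$-fits the pattern $(\tilde f(x,v))_{v\in V}$ on $X_t$. If none fits, use the first word of the dictionary. There are at most $n^{1-32\varepsilon}$ colours. Since $k^{1/3}s_c\le k$, item 3 of proposition 2 gives the hypothesis of proposition 3. We obtain a family of at most $|G|/L$ lanes for each pair $(c,V)$.

Let $E\subseteq X_t$ consist of the points where $f\ne\tilde f$, together with all $(x,v)$ for which one of the following holds for some $c<q$:

- $v$ belongs to no group;
- $v\in V$, and no word fits the pattern of $x$ on $V$;
- $v\in V$, and $x$ lies in no monochromatic stage of the lanes for $(c,V)$.

The expected fractions of these three kinds are $O(n^{-2\varepsilon}\log n)$, $O(n^{-\kappa/3})$ and $O(n^{-3\varepsilon})$. Together with item 1 of proposition 2, this bounds the expected total size of the sets $E$ by $kn^{-2\varepsilon}2^n$. Start with the faces of lemma 6 that cover $E$. Over all copies, their expected number is $O(k^2n^{-1-\varepsilon}2^n)$.

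Next take $c=1,\dots,q-1$ in order. For each group $V$ and each lane $\Lambda$ chosen for $(c,V)$, append
$$F=\{(x,v)\in\Lambda\times V:\ \text{the stage of $x$ is monochromatic and its word is 1 at }v\}.$$
Within $\Lambda\times U$, membership in $F$ depends only on the stage and on $v$, hence only on $h_0(\iota)$. By definition 4 and lemma 5, $F$ is a face of $X_t$.

Outside $E$, the faces of round $c$ contain every point with label $c$ and no point with a larger label. By induction on $c$, the sequence is admissible. All points still uncovered have label $q$, and we finish with the face $X_t$ itself.

Round $c$ uses at most $|X_t|/(s_cL)$ faces. Summing over the copies and using equation 3.6, some outcome of the random choices gives
$$D(f)\le(1+o(1))\frac{\log q+q\delta}{(1-32\varepsilon)(1-3\varepsilon)}\cdot\frac{2^n}{n\log n}+O(k^2n^{-1-\varepsilon}2^n).$$
Since $\delta$ is arbitrary and $\varepsilon\le\delta/100$, the theorem follows. ∎

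## 4 Optimality of the Solution

Half-spaces define $2^{\Theta(n^2)}$ subsets of the cube. We show that far fewer choices are available for a cut that removes few of the surviving points, whatever the surviving set is.

**Lemma 8.** *A subset of $\{0,1\}^d$ has at most $2^{d+1}d!$ faces.*

*Proof.* Let the set have affine dimension $d'\le d$. Some projection onto $d'$ coordinates is injective on its affine hull, so we may assume that it is a full-dimensional subset of $\{0,1\}^{d'}$.

Triangulate its convex hull without new vertices. Each maximal simplex has volume at least $1/d'!$, so there are at most $d'!$ of them. A face of the set is determined by its affine hull, which is spanned by some vertices of one such simplex. ∎

**Lemma 9.** *Let $X\subseteq\{0,1\}^n$ and $j\ge0$. At most*
$$\big(2e(n+2+2j)\big)^{n+2}$$
*subsets of $X$ of size at most $j$ are intersections of $X$ with a half-space.*

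*Proof.* We may assume that $j\ge1$ and $X\neq\emptyset$. For such a subset $T$, consider the affine functions $a$ on $\mathbb R^n$ with $a\le-1$ on $T$ and $a\ge1$ on $X\setminus T$. Choose the one whose coefficient vector has the least Euclidean norm.

On $\hat X=X\times\{0,1\}$, put $A(\xi,y)=a(\xi)-1+2y$, and let $F_T$ be its zero set. This set records exactly the tight constraints and their signs. By convexity, $a$ is the unique minimum-norm solution of the tight equalities. So $F_T$ determines $T$. Moreover, $A$ is negative only within $T\times\{0,1\}$, hence at no more than $2j$ points.

Sample the points of $\hat X$ independently with probability $\rho=(n+2)/(n+2+2j)$. Fix an affine basis of $F_T$, which has at most $n+2$ points. With probability at least
$$\rho^{n+2}(1-\rho)^{2j}\ge(\rho/e)^{n+2},$$
the sample contains this basis and no point where $A<0$. In that event, the sampled part of $F_T$ is a face of the sample, and its affine hull meets $\hat X$ exactly in $F_T$. Different sets $T$ thus give different faces.

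Taking expectations and applying lemma 8, the number of sets $T$ is at most
$$2^{n+2}(n+1)!\,(e/\rho)^{n+2}\le\big(2e(n+2+2j)\big)^{n+2}.\qquad∎$$

**Theorem 2.** *For every fixed $\delta\in(0,1)$, all but a fraction $2^{-\Omega(2^n)}$ of the functions $f:\{0,1\}^n\to\{1,\dots,q\}$ satisfy*
$$D(f)>(1-\delta)\frac{2^n\log q}{n\log n}.$$

*Proof.* Put $N=2^n$ and $\ell=\lfloor(1-\delta)N\log q/(n\log n)\rfloor$. Pad every shorter list to length $\ell$. Let its $i$th entry remove $j_i\ge0$ new points, so that $\sum_ij_i=N$.

There are at most $(N+1)^\ell$ sequences of sizes and $q^\ell$ sequences of categories. Given the earlier cuts, lemma 9 bounds the choices for the next one. By the inequality of arithmetic and geometric means, the number of functions computed is at most
$$q^\ell(N+1)^\ell\big(2e(n+2+2N/\ell)\big)^{(n+2)\ell}.$$
Since $N/\ell=O(n\log n)$, its logarithm is at most
$$\ell n\big(\log n+\log\log n+O(1)\big)=(1-\delta+o(1))N\log q.$$
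There are $q^N$ functions in all, which proves the theorem. ∎

## 5 General Interpretation

Theorems 1 and 2 together answer the size question of section 1.

**Corollary 1 (Length of threshold decision lists).** *For fixed $q\ge2$,*
$$\max_fD(f)=(1+o(1))\frac{2^n\log q}{n\log n},$$
*and a fraction $1-o(1)$ of all functions have the same asymptotic value.*

**Remark 1.** The order of the cuts is essential. If each half-space had to contain a single category on the whole cube, then for parity it could contain only one point. In section 3, the earlier exclusions expose the frames, and a lane can be cut off only because the surrounding points are gone.

**Corollary 2 (Price of sequential learning).** *For a Boolean function $f$, let $N(f)$ be the least number of hidden units in a threshold network with one hidden layer that computes $f$. For a fraction $1-o(1)$ of all Boolean functions,*
$$D(f)/N(f)=\Theta(n/\log n).$$

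*Proof.* By arXiv:2612.40891, every subset of $\{0,1\}^n$ is the intersection of the cube with a union of $O(2^n/n^2)$ hyperplanes. The indicator of a hyperplane $\{a=0\}$ is $\mathbf 1[a\ge0]+\mathbf 1[a\le0]-1$, so $N(f)=O(2^n/n^2)$.

Kane and Williams (2016, corollary 2.1) give $N(f)=\Omega(2^n/n^2)$ for a fraction $1-o(1)$ of the functions. Now apply corollary 1. ∎

**Remark 2.** Sequential learning creates one hidden unit per cut, so this loss applies to every rule for choosing the cuts, regardless of its running time. The cited preprint is used only in corollary 2.

**Remark 3.** The lower bound concerns networks that pass the surviving points unchanged up to affine maps. It does not cover general ResNets, which may deform those points nonlinearly. The upper bound is asymptotic, and its construction requires very large $n$.

## 6 Summary

The pass-or-exclude principle needs $(1+o(1))2^n\log q/(n\log n)$ cuts to classify the Boolean cube, both in the worst case and for almost every labelling. A volume argument limits an average cut to about $n\log n$ bits of information, and monotone paths on suitably exposed grids attain this limit. The second-order term, and the case in which the number of categories grows with $n$, remain open.

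## References

Aaronson, J., Groenland, C., Grzesik, A., Johnston, T., and Kielak, B. (2021). Exact hyperplane covers for subsets of the hypercube. *Discrete Mathematics*, 344. arXiv:2010.00315.

Anthony, M. (2004). Generalization error bounds for threshold decision lists. *Journal of Machine Learning Research*, 5.

arXiv:2612.40891. Exact hyperplane covers using $O(2^n/n^2)$ hyperplanes. Preprint.

Balogh, J., Mycroft, R., and Treglown, A. (2014). A random version of Sperner's theorem. *Journal of Combinatorial Theory, Series A*, 128.

Bloom, B. H. (1970). Space/time trade-offs in hash coding with allowable errors. *Communications of the ACM*, 13.

Chattopadhyay, A., Mahajan, M., Mande, N., and Saurabh, N. (2020). Lower bounds for linear decision lists. *Chicago Journal of Theoretical Computer Science*. arXiv:1901.05911.

Chazelle, B., Kilian, J., Rubinfeld, R., and Tal, A. (2004). The Bloomier filter: an efficient data structure for static support lookup tables. *SODA*.

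Clarkson, K. L., and Shor, P. W. (1989). Applications of random sampling in computational geometry, II. *Discrete & Computational Geometry*, 4.

Huang, C. (2022). On an interpretation of ResNets via solution constructions. arXiv:2212.05663.

Jeroslow, R. G. (1975). On defining sets of vertices of the hypercube by linear inequalities. *Discrete Mathematics*, 11.

Kane, D. M., and Williams, R. (2016). Super-linear gate and super-quadratic wire lower bounds for depth-two and depth-three threshold circuits. *STOC*. arXiv:1511.07860.

Lovász, L. (1983). Submodular functions and convexity. In *Mathematical Programming: The State of the Art*. Springer.

Lupanov, O. B. (1958). A method of circuit synthesis. *Izvestiya VUZ, Radiofizika*, 1.

Marchand, M., Golea, M., and Ruján, P. (1990). A convergence theorem for sequential learning in two-layer perceptrons. *Europhysics Letters*, 11.

Turán, G., and Vatan, F. (1997). Linear decision lists and partitioning algorithms for the construction of neural networks. In *Foundations of Computational Mathematics*. Springer.

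Ziegler, G. M. (2000). Lectures on 0/1-polytopes. In *Polytopes: Combinatorics and Computation*. Birkhäuser.
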